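# Quadratic Invariants and Conditional Independence for General Discrete Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Each conditional independence in a discrete Bayesian network imposes quadratic equations on the cell probabilities. Garcia, Stillman and Sturmfels conjectured in 2005 that these equations span all quadrics that vanish on the network. We prove the conjecture for every directed acyclic graph and all finite state spaces. More generally, we show that all invariants up to an explicit degree $\kappa\ge2$ are spanned by binomials in the probabilities of ancestral margins, and that this bound is sharp. We then extend the quadratic result to networks with hidden variables and selection. The proof expands the saturated logistic parametrization one node at a time, choosing each baseline category according to the terms already extracted.

## 1 Introduction

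A directed acyclic graph (DAG) restricts the distribution of discrete data through polynomial equations, called *invariants*. The most familiar ones come from d-separation: a conditional independence says that certain $2\times2$ minors of a marginal table vanish. These minors define the model inside the probability simplex, but in general they do not generate its ideal of invariants. Further generators already appear for four nodes. With hidden variables there are also constraints that do not follow from conditional independence at all (Verma and Pearl, 1990).

Garcia, Stillman and Sturmfels (2005, Conjecture 7) conjectured that nothing is missing in degree two, so that every quadratic invariant is a linear combination of d-separation minors. The main obstacle is that conditional probabilities sum to one. Without this constraint the model would be parametrized by monomials, and invariants could be found by comparing exponents. With it, different monomials can cancel. Earlier proofs treat graphs for which a linear change of coordinates makes the parametrization monomial, and such a change does not always exist (Nicklasson, 2023).

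Our parametrization resembles the representation that Deng and Aragam (2025) use for structure learning. Along a topological order, they write a general binary distribution as a sequence of logistic regressions that retain *all* interactions among the predictors. Each node then has its own block of unconstrained coefficients, and we can send one block to infinity while holding the others fixed. Every product of probabilities has a leading monomial in this limit. The new step is to choose the baseline category of each regression adaptively, after the leading monomials of its children are known.

Our contributions are the following.

1. We determine all invariants of degree at most $\kappa$, where $\kappa$ is at least the smallest number of states of a variable (Theorem 1). For every finite value of $\kappa$, the description can fail in degree $\kappa+1$ (Theorem 3).
2. We prove the Garcia–Stillman–Sturmfels conjecture in full (Theorem 2).
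3. We prove the corresponding statement with hidden variables and selection (Theorem 4). This yields all equality constraints on heterogeneous data with two observations per environment (Corollary 1).

## 2 Related work

We review earlier results on the conjecture, followed by the work on which our arguments draw.

**Invariants of fully observed networks.** Garcia et al. (2005) showed that the ideal of invariants is a minimal prime of the ideal of d-separation minors. They proved that the two ideals agree for directed forests, and checked their conjecture by computation for networks on five binary variables. The ideals also agree for decomposable models (Dobra, 2003; Geiger et al., 2006). The closest result is due to Nicklasson (2023), who proved the conjecture when every node with two non-adjacent parents is a sink. These networks become toric in coordinates obtained by summing over sinks. To our knowledge, the general case has remained open.

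**Hidden variables.** Margins of Bayesian networks satisfy the constraints of Verma and Pearl (1990) and their nested generalizations (Evans, 2018). They also satisfy rank constraints when hidden variables have few states. It is classical that the secant variety of a nondegenerate variety lies on no quadric; see Landsberg and Manivel (2004). Our treatment of hidden nodes adapts the polarization argument behind this fact.

**Parametrizations and leading terms.** The saturated logistic form of Deng and Aragam (2025) builds on the multivariate Bernoulli distribution (Dai et al., 2013). They use it to study sparsest DAGs and do not consider invariants. Partially summed coordinates appear in Garcia et al. (2005) and Nicklasson (2023). Proving linear independence through distinct leading monomials is standard (Sturmfels, 1996), as is interpreting a quadratic binomial as a swap across a separator (Dobra, 2003; Geiger et al., 2006).

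## 3 Preliminaries

Let $G$ be a DAG on $[n]=\{1,\dots,n\}$, numbered so that parents precede children. Node $v$ has parents $\mathrm{PA}(v)$ and family $\mathrm{FA}(v)=\mathrm{PA}(v)\cup\{v\}$. It carries a variable $X_v\in[d_v]$ with $d_v\ge2$. Each node counts as its own ancestor, and a set is *ancestral* if it contains the parents of all its members.

The model $\mathcal M_G$ consists of the distributions $P(x)=\prod_v\theta_v(x_v\mid x_{\mathrm{PA}(v)})$, where the $\theta_v$ are positive conditional probability tables. Allowing zeros would not change the invariants. For every ancestral set $U$,

$$P(X_U=x_U)=\prod_{v\in U}\theta_v(x_v\mid x_{\mathrm{PA}(v)}).\tag{1}$$

For disjoint sets $A,B,C$, write $A\perp_G B\mid C$ for d-separation. We use two standard facts (Lauritzen et al., 1990; Pearl, 1988).

- **(D1)** Let $T$ be the smallest ancestral set containing $A\cup B\cup C$. Its *moral graph* joins two nodes when both lie in $\mathrm{FA}(v)$ for some $v\in T$. Then $A\perp_GB\mid C$ if and only if $C$ separates $A$ from $B$ in this graph. In that case $X_A$ and $X_B$ are independent given $X_C$ throughout $\mathcal M_G$.
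- **(D2)** A d-separation remains valid when nodes of $A$ or $B$ are dropped from the statement or moved into $C$.

Let $R=\mathbb R[p_x]$ have one indeterminate for each joint state $x$, and let a subscript $k$ denote the homogeneous part of degree $k$. An index $+$ denotes summation, as in $p_{1+2}=\sum_jp_{1j2}$. For states $a,b,c$ of $X_A,X_B,X_C$, let $p(a,b,c)$ be the linear form with $+$ in all other positions. The *minors* of the triple $(A,B,C)$ are the quadrics

$$p(a,b,c)\,p(a',b',c)-p(a',b,c)\,p(a,b',c).\tag{2}$$

**Definition 1 (Invariants and global Markov ideal).** The ideal $P_G\subseteq R$ is generated by the homogeneous polynomials that vanish on $\mathcal M_G$. The ideal $I_G$ is generated by the minors of all triples with $A\perp_GB\mid C$.

By (D1), $I_G\subseteq P_G$. The conjecture states that $I_G$ is the ideal generated by the quadrics in $P_G$, that is, $(P_G)_2=(I_G)_2$.

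## 4 General discrete networks: Invariants of low degree

We first describe a family of evident invariants, and then show that in low degree there are no others. All proofs are in Appendix B.

### 4.1 Ancestral margins and binomials

A *partial observation* is a vector $x\in\prod_v([d_v]\cup\{+\})$ whose *domain* $\{v:x_v\ne+\}$ is ancestral. A *batch* of size $k$ is a list $x^1,\dots,x^k$ of partial observations.

**Definition 2 (Records and ancestral binomials).** The *record* of a batch is $N=(N_1,\dots,N_n)$, where $N_v$ is the multiset

$$N_v=\{(x^t_v,\,x^t_{\mathrm{PA}(v)}):\ 1\le t\le k,\ x^t_v\neq+\}.$$

An *ancestral binomial* of degree $k$ is a difference $p_{x^1}\cdots p_{x^k}-p_{y^1}\cdots p_{y^k}$, where the two batches have the same record. The span of these binomials is $J_k$.

By (1), the product $p_{x^1}\cdots p_{x^k}$ takes the value

$$\theta^N=\prod_v\theta_v^{N_v},\qquad \theta_v^{N_v}=\prod_{(i,a)\in N_v}\theta_v(i\mid a)$$

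on the model. Hence $J_k\subseteq(P_G)_k$. From now on $k$ is fixed, and a record always means the record of some batch of size $k$. Each record $N$ defines a class $[N]\in R_k/J_k$.

### 4.2 Higher order interactions and adaptive baselines

Choose a baseline state $r_v$ for node $v$. The multi-category form of the parametrization of Deng and Aragam (2025) is

$$\log\frac{\theta_v(i\mid a)}{\theta_v(r_v\mid a)}=\boldsymbol f_{v,i}^\top\Phi(a),\qquad i\neq r_v.\tag{3}$$

Here $\Phi(a)$ lists the interaction features of all orders in the parent configuration $a$. These features span all functions of $a$, so the odds in (3) are arbitrary positive numbers, whichever baseline is chosen. As the odds tend to zero, the leading term of $\theta_v^{N_v}$ retains exactly the pairs $(i,a)\in N_v$ with $i\ne r_v$.

We choose baselines so that this limit loses little information. Given a record $N$, carry out the following steps for $v=n,n-1,\dots,1$.

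- Let $F_v$ be the set of states $a_v$ such that $(i,a)\in M_w$ for some child $w$ of $v$ and some $i$.
- If $F_v\neq[d_v]$, let $r_v$ be the least state outside $F_v$. Otherwise call $v$ *crowded* and put $r_v=1$.
- Let $M_v$ be the multiset obtained from $N_v$ by deleting all pairs $(r_v,a)$.

We call $M=(M_1,\dots,M_n)$ the *signature* of $N$.

Call a node a *collider* if it has two non-adjacent parents. Let $K$ be the set of nodes with no collider among their ancestors. Let $Z=Z(N)$ be the union of $K$ and all ancestors of crowded nodes. Both sets are ancestral.

**Definition 3 (Normal record).** A record $N$ is *normal* if $|N_v|=k$ for all $v\in K$, and $N_v=M_v$ for all $v\notin Z$.

Finally, define

$$\kappa=\min\{d_v:\ v\notin K\text{ and }v\text{ has a child}\},\qquad\min\emptyset=\infty.$$

**Theorem 1.** *For every DAG, all state spaces and every $k\le\kappa$, we have $(P_G)_k=J_k$. Moreover, the classes of the normal records form a basis of $(R/P_G)_k$.*

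In particular, the Hilbert function of the model in these degrees counts normal records.

**Remark 1.** The networks with $\kappa=\infty$ are those in which every collider is a sink, which is the class treated by Nicklasson (2023). For other networks our baselines vary from record to record. This is why we need no global monomial coordinates.

### 4.3 Quadrics and the sharp degree bound

Since $\kappa\ge2$, Theorem 1 always covers degree two. We show in Lemma 4 that a quadratic ancestral binomial is a sum of minors of a single d-separation. This settles the conjecture.

**Theorem 2.** *For every DAG and all state spaces, $(P_G)_2=(I_G)_2$.*

The range of degrees in Theorem 1 cannot be extended in general.

**Theorem 3.** *Let $d\ge2$. Consider the DAG with edges $1\to3$, $2\to3$, $3\to4$ and $(d_1,d_2,d_3,d_4)=(2,d+1,d,2)$, for which $\kappa=d$. The determinant*

$$\Delta=\det\big(\,p_{1j11}\ \ p_{1j21}\ \cdots\ p_{1jd1}\ \ p_{2j++}\,\big)_{j=1}^{d+1}$$

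*lies in $(P_G)_{d+1}$ but not in $J_{d+1}$.*

## 5 Hidden variables and selection

Partition the nodes into observed nodes $O$, hidden nodes $L$ and selection nodes $S$. Label the selected state of each node in $S$ as $1$. The observed model is

$$\mathcal M_G^{O}=\{P(X_O=\cdot\mid X_S=\mathbf 1):P\in\mathcal M_G\}.$$

Its invariants lie in the ring $R^O=\mathbb R[q_z]$, with one indeterminate for each state $z$ of $X_O$.

**Theorem 4.** *The homogeneous quadrics that vanish on $\mathcal M_G^O$ are spanned by the minors, in the variables $q$, of the triples of disjoint sets $A,B,C\subseteq O$ with $A\perp_GB\mid C\cup S$.*

Thus the quadratic invariants do not depend on how many states the hidden variables have, provided that each has at least two. Verma constraints and rank constraints contribute no further quadrics.

**Heterogeneous environments.** Suppose that an environment draws $Q\in\mathcal M^O_G$ from an arbitrary mixing law and then produces two independent observations $Y,Y'$ from $Q$. Let $\mathcal L$ be the set of all resulting laws of $(Y,Y')$.

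**Corollary 1.** *The Zariski closure of $\mathcal L$ is the affine space of arrays $\Lambda$ that have total mass one, are symmetric in $Y$ and $Y'$, and satisfy*

$$\Lambda\big(Y_{ABC}=(a,b,c),\,Y'_{ABC}=(a',b',c)\big)=\Lambda\big(Y_{ABC}=(a',b,c),\,Y'_{ABC}=(a,b',c)\big)$$

*for all triples in Theorem 4 and all states $a,a',b,b',c$.*

**Remark 2.** Guo et al. (2023) obtain additional constraints on such pairs, and use them to orient edges, by assuming that the mechanisms vary independently across environments. Corollary 1 shows that an unrestricted mixing law leaves no equality constraints beyond the displayed symmetries.

## 6 Examples

**Why the baseline must adapt.** Take the DAG of Theorem 3 with four binary variables. If every baseline is fixed at $1$, then $p_{1112}p_{2212}$ and $p_{1212}p_{2112}$ have the same leading monomial, although they are different functions on the model. Our rule sees state $1$ of node $3$ in $M_4$ and chooses $r_3=2$. The two signatures then differ.

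**Counting quadrics.** In the same network take $k=2$. Here $K=\{1,2\}$. The table counts the normal records by the size of $N_3$ and by the states of node $3$ listed in $N_4$.

| States of node 3 in $N_4$ | Size 0 | Size 1 | Size 2 | Total |
|---|---|---|---|---|
| none | 9 | 16 | 10 | 35 |
| $\{1\}$ or $\{2\}$ | 0 | 32 | 20 | 52 |
| $\{1,1\}$ or $\{2,2\}$ | 0 | 0 | 20 | 20 |
| $\{1,2\}$ (crowded) | 0 | 0 | 16 | 16 |

There are $123$ normal records and $\dim R_2=136$, so there are $13$ independent quadratic invariants. This matches the one minor of $1\perp_G2$ and the twelve minors of $\{1,2\}\perp_G4\mid3$.

## 7 Conclusion

We have shown that d-separation accounts for every quadratic invariant of a discrete Bayesian network, including networks with hidden variables and selection (Theorems 2 and 4). For fully observed networks, ancestral binomials account for all invariants up to degree $\kappa$, and this bound is sharp (Theorems 1 and 3).

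We do not determine the generators of $P_G$ above degree $\kappa$. Theorem 2 shows that $I_G=P_G$ exactly when $P_G$ is generated by quadrics, and a graphical characterization of this property is a natural next question.

## A Preliminary Technical Results

Theorems 1 and 2 rest on four lemmas.

**Lemma 1.** *For every $k$, the classes of the normal records span $R_k/J_k$.*

The sum-to-one relations are used here to remove baseline states outside $Z$.

**Lemma 2.** *If $k\le\kappa$, a normal record is determined by its signature.*

This is the only step that uses the bound on the degree.

**Lemma 3.** *If a set of records has pairwise distinct signatures, then the corresponding functions $\theta^N$ of the conditional probability tables are linearly independent.*

This follows from the parametrization (3), applied to one node at a time.

**Lemma 4.** $J_2\subseteq(I_G)_2$.

We will repeatedly use the following consequence of the construction in Section 4.2:

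> $(\ast)$ The baseline $r_v$, and whether $v\in Z$, are determined by $M_{v+1},\dots,M_n$, and hence by $N_{v+1},\dots,N_n$.

Indeed, both depend only on the sets $F_w$ with $w\ge v$, and $F_w$ is computed from the children of $w$.

## B Proofs

### B.1 Proof of Lemma 1

Call a record *admissible* if $|N_v|=k$ for all $v\in K$. The monomials of $R_k$ come from batches of complete observations, so the classes of admissible records span $R_k/J_k$.

Say that $N$ is *normal at $v$* if $v\in Z$ or $N_v=M_v$. By $(\ast)$, this depends only on $N_v,\dots,N_n$. We show by downward induction on $v$ that the admissible records that are normal at all $w\ge v$ span.

Let $N$ be admissible and normal at all $w>v$, but not at $v$. Then $v\notin Z$, so $v$ is not crowded and $r_v\notin F_v$. Since $Z$ is ancestral, no child $w$ of $v$ lies in $Z$. Hence $N_w=M_w$ for every child $w$.

Choose a batch with record $N$. Since $N_v\ne M_v$, it has a member $x$ with $x_v=r_v$. If the domain of $x$ contained a child $w$ of $v$, then $(x_w,x_{\mathrm{PA}(w)})\in N_w=M_w$ would give $r_v\in F_v$. So the domain contains no child of $v$, and it remains ancestral when $v$ is removed.

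Write $x[i]$ for $x$ with its $v$th entry replaced by $i$. In $R$ we have

$$p_x=p_{x[+]}-\sum_{i\ne r_v}p_{x[i]}.$$

Substituting this identity expresses $[N]$ as a linear combination of classes $[N']$. Each $N'$ satisfies $N'_w=N_w$ for all $w\ne v$, because the domain of $x$ contains no child of $v$. Since $v\notin K$, each $N'$ is admissible.

By $(\ast)$, each $N'$ is normal at all $w>v$ and has the same baseline $r_v$. It has one fewer pair of the form $(r_v,a)$ at node $v$. After at most $k$ rounds of substitution, all remaining records are also normal at $v$. ∎

### B.2 Proof of Lemma 2

Let $N$ be normal, and fix a batch with record $N$. We first show by downward induction that

$$|N_v|=k\quad\text{and}\quad|M_v|\ge k-1\qquad\text{for all }v\in Z\setminus K.\tag{4}$$

Suppose that $v$ is crowded. Then $v$ has a child, so $d_v\ge\kappa\ge k$. Every state in $F_v=[d_v]$ is the $v$th entry of some member of the batch. Hence $d_v=k$, and each state is taken by exactly one member. This gives $|N_v|=k$ and $|M_v|=k-1$.

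Suppose that $v$ is not crowded. Then it is a proper ancestor of a crowded node, so it has a child $w\in Z$. Since $K$ is ancestral and $v\notin K$, we have $w\notin K$, and (4) holds for $w$. Thus every domain in the batch contains $w$, and hence $v$. At least $k-1$ members contribute a pair to $M_w$. Their $v$th entries lie in $F_v$ and therefore differ from $r_v$. This proves (4).

Together with normality, (4) gives $|N_v|=k$ for every $v\in Z$.

The signature determines $Z$ and all baselines by $(\ast)$. For $v\notin Z$ it determines $N_v=M_v$. We recover $N_v$ for $v\in Z$ by upward induction.

It suffices to recover the multiset $\Pi_v$ of the $k$ parent configurations in $N_v$. The deleted pairs are then $(r_v,a)$, where $a$ runs over what remains of $\Pi_v$ after removing the configurations listed in $M_v$. All parents $u$ of $v$ lie in $Z$, so their tables $N_u$ have size $k$ and are already known. There are three cases.

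1. If $v$ has no parents, $\Pi_v$ consists of $k$ copies of the empty configuration.
2. If $v\in K$ has parents, let $u$ be the last one. Since $v$ is not a collider, all its other parents are parents of $u$. Thus $\mathrm{PA}(v)\subseteq\mathrm{FA}(u)$, and $\Pi_v$ is obtained by restricting the elements of $N_u$.
3. If $v\in Z\setminus K$, then by (4) at most one element of $\Pi_v$ is not listed in $M_v$. Suppose one is missing, and let $u\in\mathrm{PA}(v)$. The table $N_u$ gives the multiset of all $k$ states of $u$ in the batch, and $M_v$ lists $k-1$ of them. The remaining state is the $u$th coordinate of the missing configuration.

Thus the signature determines $N$. ∎

### B.3 Proof of Lemma 3

Suppose that $\sum_{N\in\mathcal N}c_N\theta^N=0$ for all positive tables $\theta_1,\dots,\theta_n$. Here $\mathcal N$ is a nonempty set of records with distinct signatures, and every $c_N$ is nonzero.

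We construct nonempty sets $\mathcal N=\mathcal N_n\supseteq\dots\supseteq\mathcal N_0$ such that the members of $\mathcal N_j$ share $M_{j+1},\dots,M_n$ and

$$\sum_{N\in\mathcal N_j}c_N\prod_{v\le j}\theta_v^{N_v}=0\qquad\text{for all }\theta_1,\dots,\theta_j.\tag{5}$$

Suppose that $\mathcal N_j$ has been constructed, with $j\ge1$. By $(\ast)$, its members have a common baseline $r=r_j$. Use (3) with this baseline and with odds $\varepsilon t_{i,a}$, where $\varepsilon>0$ and the $t_{i,a}>0$ are arbitrary:

$$\theta_j(r\mid a)=\frac1{1+\varepsilon\sum_{l\ne r}t_{l,a}},\qquad\theta_j(i\mid a)=\frac{\varepsilon t_{i,a}}{1+\varepsilon\sum_{l\ne r}t_{l,a}}\quad(i\ne r).$$

For each $N\in\mathcal N_j$, as $\varepsilon\to0$,

$$\theta_j^{N_j}=\varepsilon^{|M_j|}\,t^{M_j}\,(1+O(\varepsilon)),\qquad t^{M_j}=\prod_{(i,a)\in M_j}t_{i,a}.$$

Let $M^*$ have the smallest size among the multisets $M_j(N)$ with $N\in\mathcal N_j$. Fix $\theta_1,\dots,\theta_{j-1}$, divide (5) by $\varepsilon^{|M^*|}$, and let $\varepsilon\to0$. The limit is a polynomial in $t$ that vanishes on the positive orthant, so its coefficient of $t^{M^*}$ is zero. This is (5) at level $j-1$ for the nonempty set

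$$\mathcal N_{j-1}=\{N\in\mathcal N_j:M_j(N)=M^*\}.$$

The members of $\mathcal N_0$ share their entire signature, so $\mathcal N_0$ consists of one record $N$. Then (5) gives $c_N=0$, a contradiction. ∎

### B.4 Proof of Lemma 4

Let the batches $(x,y)$ and $(x',y')$ have the same record $N$. The set $T=\{v:N_v\neq\emptyset\}$ is the union of the domains of $x$ and $y$, so it is ancestral. Outside $T$, all four vectors have entries $+$.

For each $v$, the multisets $\{x_v,y_v\}$ and $\{x'_v,y'_v\}$ agree, since both consist of the states of $v$ in $N_v$ padded with $+$. Hence $T$ is partitioned into

$$\begin{aligned}
C&=\{v\in T:x_v=y_v\},\\
A&=\{v\in T\setminus C:(x'_v,y'_v)=(y_v,x_v)\},\\
B&=\{v\in T\setminus C:(x'_v,y'_v)=(x_v,y_v)\}.
\end{aligned}$$

No entry on $C$ equals $+$. If $A$ or $B$ is empty, the binomial is zero, so assume that both are nonempty.

Let $v\in T$ and take an element of $N_v$. It is the restriction to $\mathrm{FA}(v)$ of one of $x,y$, and also of one of $x',y'$. If $x=x'$ or $y=y'$ on $\mathrm{FA}(v)$, this family misses $A$. If $x=y'$ or $y=x'$ on $\mathrm{FA}(v)$, it misses $B$.

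The moral graph of $T=A\cup B\cup C$ therefore has no edge between $A$ and $B$. By (D1), $A\perp_GB\mid C$.

On $T$, write $x=(a,b,c)$ and $y=(a',b',c)$. Then $x'=(a',b,c)$ and $y'=(a,b',c)$. So $p_xp_y-p_{x'}p_{y'}$ has the form (2), except that $a,a',b,b'$ may contain entries $+$. Summing (2) over all ways to fill these entries, independently in each of the four vectors, expresses the binomial as a sum of minors of $(A,B,C)$. ∎

### B.5 Proof of Theorem 1

Since $J_k\subseteq(P_G)_k$, evaluation on the model is a linear map on $R_k/J_k$. It sends $[N]$ to $\theta^N$, and its kernel is $(P_G)_k/J_k$.

By Lemma 1, the classes of the normal records span $R_k/J_k$. By Lemmas 2 and 3, their images are linearly independent. Hence these classes form a basis and the kernel is zero. ∎

### B.6 Proof of Theorem 2

Since $\kappa\ge2$, Theorem 1, Lemma 4 and (D1) give

$$(P_G)_2=J_2\subseteq(I_G)_2\subseteq(P_G)_2.\qquad∎$$

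### B.7 Proof of Theorem 3

On the model, the entry in row $j$ and column $i\le d$ is $\theta_1(1)\theta_2(j)\theta_3(i\mid1,j)\theta_4(1\mid i)$. Multiply column $i$ by $\theta_1(2)/(\theta_1(1)\theta_4(1\mid i))$ and sum over $i$. The result has entries $\theta_1(2)\theta_2(j)$, so it is the last column. Hence $\Delta\in P_G$.

Define a table $u$ on the first three variables by $u(1,i,i)=1$ for $i\le d$ and $u(2,d+1,1)=1$, with all other entries zero. Put $e(1)=1$ and $e(2)=\varepsilon-1$. Consider the ring homomorphism

$$\varphi:R\to\mathbb R[\varepsilon]/(\varepsilon^2),\qquad\varphi(p_x)=u(x_1,x_2,x_3)\,e(x_4).$$

It sends the matrix defining $\Delta$ to $\operatorname{diag}(1,\dots,1,\varepsilon)$, so $\varphi(\Delta)=\varepsilon\neq0$. It remains to show that $\varphi$ vanishes on $J_k$. For this we check that $\varphi(p_{x^1}\cdots p_{x^k})$ depends only on the record $N$.

A member with $x_4=+$ contributes $\varepsilon\,u(x_1,x_2,x_3)$, where entries $+$ are summed out. There are $k-|N_4|$ such members. If there are at least two, the product is zero.

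Otherwise at most one member has $x_3=+$. The product then equals

$$\varepsilon^{\,k-|N_4|}\prod_{(l,i)\in N_4}e(l)\prod_{(i,a)\in N_3}u(a_1,a_2,i),$$

multiplied by $u(x_1,x_2,+)$ if there is a member $x$ with $x_3=+$. Such a member exists exactly when $|N_3|=k-1$. For $v=1,2$, its entry $x_v$ is the state left in $N_v$ after removing the states of $v$ listed in $N_3$, or $+$ if none is left. Thus the product is determined by $N$, and $\Delta\notin J_{d+1}$. ∎

### B.8 Proof of Theorem 4

The stated minors vanish on $\mathcal M_G^O$ by (D1). For the converse, define a ring homomorphism

$$\iota:R^O\to R,\qquad\iota(q_z)=\sum_{x:\ x_O=z,\ x_S=\mathbf 1}p_x.$$

Let $g$ be a homogeneous quadric that vanishes on $\mathcal M_G^O$. Conditioning only rescales the numbers $P(X_O=z,X_S=\mathbf 1)$ by a common factor. Hence $\iota(g)\in(P_G)_2$, and Theorem 2 gives $\iota(g)\in(I_G)_2$.

We construct a left inverse of $\iota$ in degree two. For each $v\notin O$, define a symmetric $d_v\times d_v$ matrix $\omega_v$ that is zero outside its upper left $2\times2$ block. This block is

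$$\begin{pmatrix}0&1/2\\1/2&0\end{pmatrix}\ \text{ for }v\in L,\qquad\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\ \text{ for }v\in S.$$

By symmetry, the following formula for complete observations $x,y$ defines a linear map $\rho:R_2\to R^O_2$:

$$\rho(p_xp_y)=q_{x_O}\,q_{y_O}\prod_{v\notin O}\omega_v(x_v,y_v).$$

The entries of $\omega_v$ sum to one for $v\in L$, and $\omega_v(1,1)=1$ for $v\in S$. Therefore $\rho\circ\iota$ is the identity on $R^O_2$, and $g\in\rho((I_G)_2)$.

Now apply $\rho$ to a minor (2) of a d-separation $A\perp_GB\mid C$. Put $T=A\cup B\cup C$, $z=(a,b,c)$ and $z'=(a',b',c)$. The first term of the minor maps to $\gamma\,q(z_{T\cap O})\,q(z'_{T\cap O})$, where

$$\gamma=\prod_{v\in T\setminus O}\omega_v(z_v,z'_v)\prod_{v\notin T\cup O}\ \sum_{i,j}\omega_v(i,j).$$

The second term is obtained by exchanging $z_v$ and $z'_v$ for $v\in A$, which does not change $\gamma$. Thus the image is $\gamma$ times a minor of $(A\cap O,B\cap O,C\cap O)$.

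If $C$ contains a hidden node, then $\gamma=0$, because its matrix has zero diagonal. If a selection node lies outside $T$, then $\gamma=0$, because the entries of its matrix sum to zero.

In the remaining case, $C\cap L=\emptyset$ and $S\subseteq T$. By (D2), we may drop the hidden nodes from $A$ and $B$ and move their selection nodes into the conditioning set. This gives

$$A\cap O\ \perp_G\ B\cap O\ \mid\ (C\cap O)\cup S.$$

So $\rho((I_G)_2)$, and with it $g$, lies in the span of the stated minors. ∎

### B.9 Proof of Corollary 1

The set $\mathcal L$ is convex, and its linear span is $W=\operatorname{span}\{Q\otimes Q:Q\in\mathcal M^O_G\}$. Identify $q_zq_{z'}$ with the functional $\Lambda\mapsto\Lambda(z,z')$ on symmetric arrays. The annihilator of $W$ is then the space of quadrics that vanish on $\mathcal M_G^O$. By Theorem 4, $W$ is the space of symmetric arrays that satisfy the displayed identities.

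All members of $\mathcal L$ have mass one, so its affine hull consists of the elements of $W$ with mass one. A nonempty convex set has nonempty interior in its affine hull, and is therefore Zariski dense in it. ∎
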